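# Truncated Queues Suffice for Order-Optimal Traffic Signal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal controller sees only the part of a queue that lies within detector range. Liao et al. (2025) state that their generalized phase pressure (G2P) control stabilizes every feasible demand from such truncated queues, without turn probabilities. We (1) disprove this statement on a $2\times2$ grid with arbitrarily light demand; (2) construct a controller that uses one occupancy bit and one stop-line counter per movement, knows neither the demand nor the turn probabilities, allows lost time at phase changes, and keeps the expected total queue at $O(\min\{\sqrt t,1/\varepsilon\})$ at every time $t$, where $\varepsilon$ is the capacity slack; (3) show that this order is optimal even with full information; and (4) give a version without any communication that stabilizes every feasible demand, with long-run queues $O(1/\varepsilon)$. Both controllers can be wrapped around G2P or any learned policy.

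## 1. Introduction

Pressure-based signal control is attractive because it comes with a guarantee: the queues stay bounded in the mean for every demand in the interior of the capacity region (Varaiya, 2013). The guarantee requires exact queue lengths and turn probabilities, and both are hard to obtain on a real road.

G2P control (Liao et al., 2025) replaces each incoming queue by the number of vehicles within an effective range of the stop line, and it uses no turn probabilities. Theorem 1 of that paper asserts that the guarantee survives. Three problems remain:

1. The proof treats the truncated pressure as a linear function of the queues. It is not, and the theorem is false.
2. Stability alone does not say how large the queues become, either in the long run or while the controller adapts.
3. The theorem covers neither lost time nor the reinforcement learning (RL) controllers built on G2P.

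Our contributions address these problems:

1. We exhibit a permanent gridlock of G2P that can be reached from the empty network (Proposition 1).
2. We introduce *census control* and prove the bound $O(\min\{\sqrt t,1/\varepsilon\})$ for all times and all moments (Theorem 1). A matching lower bound (Theorem 2) shows that truncation, unknown demand, unknown turn probabilities and lost time together cost only a constant factor. The factor is uniform over demands that leave a fixed margin at each entry under continuous green.
3. Census control synchronizes the intersections during $O(\log t)$ episodes. Its fully local version needs no messages and no entry margin. It has the stability claimed for G2P, with long-run queues of optimal order (Theorem 3).

## 2. Background

### 2.1 Preliminaries

We use the store-and-forward model of Varaiya (2013) and Liao et al. (2025), with lost time added.

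**Traffic network.** There are $n$ signalized turn movements, partitioned among intersections. The homogeneous lanes of movement $i$ form one queue of length $Q_i(t)$, and $|Q|=\sum_iQ_i$. The initial state $Q(0)$ is deterministic. *Entry* movements receive only external vehicles, and *internal* movements receive only vehicles from other movements.

**Signal phase.** An intersection $\mathcal I$ has a family of phases, which are sets of movements that together cover $\mathcal I$. In period $t$, from time $t$ to $t+1$, its green movements must form a subset of a phase. Let $A_i(t)=1$ if $i$ is green and $A_i(t)=0$ otherwise. Two different nonempty green sets must be separated by $L\ge0$ all-red periods.

**Traffic dynamics.** In period $t$, movement $i$ discharges $\min\{B_i(t)A_i(t),Q_i(t)\}$ vehicles. Each independently joins movement $j$ with probability $P_{ij}$, or else leaves. The matrix $P$ has spectral radius below one. Entry $e$ also receives $a_e(t)$ new vehicles. The sequences $B_i(\cdot)$ and $a_e(\cdot)$ are i.i.d. nonnegative integers, independent of each other and of the routing, with means $c_i>0$ and $d_e$. We put $d_i=0$ for internal $i$.

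**Truncated queue.** The effective range of movement $i$ holds $K_i\ge1$ vehicles, so its truncated queue is $Q_i^+=\min\{Q_i,K_i\}$. We call $i$ *full* when $Q_i\ge K_i$. Only vehicles within the effective range can reach the stop line in one period, so $B_i(t)\le K_i$. A constant $K$ bounds all $K_i$ and all $a_e(t)$.

**Available information.** An intersection knows its phases, $L$ and its saturation flows $c_i$. For each of its own movements it observes whether the movement is full, and the number $D_i(t)$ of vehicles discharged by time $t$.

**G2P control.** G2P gives movement $i$ the pressure $Q_i^+-\sum_jQ_j$, where $j$ ranges over the lane sets of the outgoing road of $i$. It actuates a phase with the largest total pressure.

### 2.2 Related Work

Max-pressure control goes back to Tassiulas and Ephremides (1992); Al Asif et al. (2026) survey its use for signals. Gregoire et al. (2014) and Le et al. (2015) relax the need for known turn probabilities. Proportional allocation needs none (Massoulié, 2007), and Nilsson and Como (2022) combine it with lost time in a deterministic model. Hsieh et al. (2017) prove stochastic stability with lost time, using known turn probabilities and network-wide frames. All these controllers read unbounded queue lengths. Mohan et al. (2020) use one bit per queue, for single-hop systems with special conflict graphs.

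Pedarsani et al. (2016) learn a service allocation from changes in queue length, and Promponas et al. (2024) learn one from observed arrivals. Neither quantity is visible behind a full detector. The closest quantitative result we know is that of Freund et al. (2023). They bound the time-averaged queue by $\tilde O(1/\varepsilon)$ over all horizons in networks with unknown routing. Their controller observes all queues and has no lost time. It also learns the service rates, which we take as known.

Several of our ingredients are classical. Splits computed from flows, with a cycle length inversely proportional to the slack, are due to Webster (1958). Overriding a learned policy is a form of shielding (Alshiekh et al., 2018); see also Zhu and Tan (2026) for stability-preserving RL in signal control. Lemma 1 adapts the contraction argument of Harrison and Reiman (1981). Theorem 2 uses a standard workload argument (compare Eryilmaz and Srikant, 2012; Liu et al., 2025). To our knowledge, the census and its self-tuning schedule are new.

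This leaves three questions. **RQ1**: Is G2P stable for every feasible demand? **RQ2**: How small can the queues be kept with truncated observations and unknown turn probabilities? **RQ3**: Can a learned policy be given a guarantee without communication?

## 3. Method

We first describe a guard that turns flow estimates into a service guarantee. We then explain how the estimates are obtained and state the results.

### 3.1 Guard

**Base policy.** This is any nonanticipating rule that proposes a phase at each intersection in each period, for example G2P.

**Timetable.** For a probability vector $\alpha$ on the phases of an intersection, let $x_i(\alpha)=c_i\sum_{s\ni i}\alpha_s$. Given flow estimates $\hat f_i$ at time $\tau\ge1$, an intersection $\mathcal I$ with $p$ phases computes

$$
m=\max_\alpha\min_{i\in\mathcal I}\big(x_i(\alpha)-\hat f_i\big),\qquad
\eta=\max\{m,\tau^{-1/2}\},\qquad
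\Lambda=\frac{2p(L+1)\max_{i\in\mathcal I}c_i}{\eta},
\tag{1}
$$

together with a maximizer $\alpha$. Its timetable cycles through the phases, giving each phase $s$ first $L$ all-red periods and then $\lceil\alpha_s\Lambda\rceil$ green periods. The timetable runs in the background from time $\tau$.

**Guard rule.** If some movement of the intersection is full, the intersection requests the current green set of its timetable. Otherwise it requests the proposal of the base policy. It shows the requested set if the lost-time rule permits, and shows all red otherwise.

### 3.2 Census

The ratio $D_i(t)/t$ underestimates the flow of $i$, because it misses vehicles still waiting at or upstream of $i$. Near capacity the whole network cannot be emptied quickly. A census instead cuts off all entries at approximately the same arrival time and lets the earlier vehicles through.

A census starting at time $\sigma$ has three steps. In each, movements are served alone at their intersection, after $L$ all-red periods. Intersections work in parallel and wait at all red for the last one to finish. We treat this synchronization as instantaneous.

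1. **Read.** Each intersection takes its entries in turn. It serves entry $e$ until a time $u_e$ at which $e$ is first seen not to be full, and records $\hat d_e=D_e(u_e)/u_e$. Let $u^*$ be the time at which this step ends.
2. **Align.** Each intersection again takes its entries in turn. It serves $e$ until $D_e\ge\hat d_eu^*$ or $e$ is not full.
3. **Drain.** The entries stay red. As long as some internal movement of the network is full, a further round is run. In a round, every intersection gives one green period to each of its internal movements.

Each stopping condition is checked before any service is given. When the census ends, at time $\tau$, the estimates are

$$
\hat f_i=\min\{c_i,\;D_i(\tau)/u^*\}.
\tag{2}
$$

### 3.3 Algorithm

> **Algorithm 1 (census control).** Set $\sigma_1=1$. For $k=1,2,\dots$:
> 1. Run a census from time $\sigma_k$. Let $\tau_k$ be its end and $\ell_k=\tau_k-\sigma_k$ its duration.
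> 2. Compute the timetables (1) at time $\tau_k$ from the estimates (2).
> 3. Run the guard until $\sigma_{k+1}=2\tau_k+\lceil\ell_k\sqrt{\tau_k}\rceil$.

At most $1+\log_2t$ censuses begin by time $t$. A census can multiply the backlog by an unknown constant, and line 3 compensates for this. The estimates have error about $\tau_k^{-1/2}$, so they can be used for $\ell_k\sqrt{\tau_k}$ periods before they add a backlog comparable to $\ell_k$. The normalized duration $z_k=1+\ell_k/\sqrt{\tau_k}$ then obeys roughly $z_{k+1}\le C\sqrt{z_k}$, which keeps it bounded whatever $C$ is.

> **Algorithm 2 (local control).** At each time $\tau_k=2^k$, $k\ge0$, every intersection sets $\hat f_i=D_i(\tau_k)/\tau_k$, computes its timetable, and runs the guard until $\tau_{k+1}$.

The action in period $0$ is arbitrary in both algorithms.

### 3.4 Stability Analysis

Flow conservation gives the flows $f=\Gamma d$, where $\Gamma=(I-P^{\mathsf T})^{-1}$.

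**Definition 1.** The *slack* and the *entry margin* of a demand $d$ are

$$
\varepsilon=\min_{\mathcal I}\max_\alpha\min_{i\in\mathcal I}\big(x_i(\alpha)-f_i\big),\qquad
\gamma=\min_{e\text{ entry}}(c_e-d_e)\ge\varepsilon .
$$

The demand is *feasible* if $\varepsilon>0$.

**Definition 2.** The network is *stable in the mean* if $\sup_T\frac1T\sum_{t=1}^TE|Q(t)|<\infty$.

Feasibility and stability are as in Liao et al. (2025), whose Theorem 1 is contradicted by the following example.

**Proposition 1.** Let $K\ge2$ and $0<d_0<1/2$. On a $2\times2$ grid of standard eight-phase intersections with $K_i=K$ and $L=0$, there is a feasible instance with four active entries, each of rate $d_0$, in which G2P started from the empty state satisfies $\liminf_tE|Q(t)|/t>0$. This holds for every tie-breaking rule.

*Proof:* See Appendix D.

Below, the *network* means the movements, the phases, $P$, the $c_i$, $K$ and $L$. It does not include the demand. We read $1/0$ as $\infty$.

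**Theorem 1.** Let $\varepsilon\ge0$ and $\gamma\ge\gamma_0>0$. Under Algorithm 1 with any base policy, for all $q\ge1$ and all $t\ge1$,

$$
E|Q(t)|^q\le C_q\min\{\sqrt t,\,1/\varepsilon\}^q .
$$

The constant $C_q$ depends only on $q$, the network, $\gamma_0$ and $|Q(0)|$. In particular, every feasible demand is stabilized.

*Proof:* See Appendix A.

The entry margin need not shrink near capacity. If a movement $i$ at the same intersection shares no phase with $e$, then $d_e/c_e+f_i/c_i\le1$, so $c_e-d_e\ge c_ef_i/c_i$. Thus $\gamma$ stays bounded below whenever every entry has non-negligible cross traffic.

**Theorem 2.** Suppose $\operatorname{Var}a_e(t)\ge\nu d_e$ for all entries, with $\nu>0$. There are $b,\varepsilon_0>0$, depending only on the network and $\nu$, with the following property. If $0\le\varepsilon\le\varepsilon_0$, then every nonanticipating controller satisfies

$$
E|Q(t)|\ge b\min\{\sqrt t,\,1/\varepsilon\}\qquad(t\ge1),
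$$

even if it knows $d$, $P$ and all queues and has no lost time.

*Proof:* See Appendix B.

**Theorem 3.** Algorithm 2 with any base policy stabilizes every feasible demand. For all $q\ge1$,

$$
\limsup_{t\to\infty}E|Q(t)|^q\le C_q\,\varepsilon^{-q},
$$

where $C_q$ depends only on $q$ and the network.

*Proof:* See Appendix C.

### 3.5 Guarded XLight

The base policy may be G2P-MPLight, G2P-CoLight or any other RL agent, including one that is still training. Theorems 1 and 3 hold with the same constants for all of them. When $L=0$, Algorithm 2 uses only the original phases, and an intersection follows its base policy in every period in which none of its detectors is full.

## 4. Conclusions

G2P can gridlock at arbitrarily light demand [**RQ1**]. Truncated queues and stop-line counts nevertheless suffice for the optimal order $\min\{\sqrt t,1/\varepsilon\}$ at every time [**RQ2**]. A local guard gives any learned policy the full stability region and the optimal long-run order [**RQ3**].

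Unlike G2P, our controllers keep counters and use the saturation flows. The analysis assumes stationary demand and unlimited storage, the constants are not optimized, and we have run no simulations. We do not know whether the bound of Theorem 1 can be attained without synchronization.

# Appendix

## A. Proof of Theorem 1

All times are integers. The letter $C$ denotes constants that may change from line to line and depend only on the network, $\gamma_0$ and $|Q(0)|$. We repeatedly use $\varepsilon\le K$ and $|Q(u)|\le|Q(w)|+nK(u-w)$ for $w\le u$.

Define $N$ by

$$
Q(u)=Q(0)+du-(I-P^{\mathsf T})D(u)+N(u).
\tag{A.1}
$$

Thus $N$ is the sum of the centered arrival and routing variables. Let $\bar D(u)$ be the sum, over periods before $u$, of the expected discharge given the past and the current signal. In period $r$, $\bar D_i$ increases by an amount in $[0,c_iA_i(r)]$, and by exactly $c_iA_i(r)$ if $i$ is full.

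Put $W=\Gamma Q$ and $X=\Gamma N-(D-\bar D)$. Then

$$
W(u)=W(0)+fu-D(u)+\Gamma N(u)=W(0)+fu-\bar D(u)+X(u).
\tag{A.2}
$$

Let $h=\Gamma\mathbf 1\ge\mathbf 1$, $H=\max_ih_i$ and $V=\max_iW_i/h_i$. Since $\Gamma\ge I$ entrywise,

$$
V\le|Q|\le nHV,\qquad W=Q+P^{\mathsf T}W,\qquad h=\mathbf 1+P^{\mathsf T}h .
\tag{A.3}
$$

The vector $M=(N,D-\bar D,X)$ is a martingale with bounded increments. Write

$$
\Omega(w,u)=\max_{w\le r\le r'\le u}\|M(r')-M(r)\|_\infty,\qquad\Psi(u)=1+\Omega(0,u).
$$

Fix $t\ge1$. For a constant $\kappa\in(0,1/(8H^2)]$ chosen in Section A.4, set

$$
\xi=\max\Big\{1,\ \max_{1\le u\le t}\frac{\Psi(u)}{\sqrt u\,(t/u)^{1/16}}\Big\},\qquad
\zeta=\max_{0\le w\le t}\big(\Omega(w,t)-\kappa\varepsilon(t-w)\big)\ge0 .
$$

Our goal is to show that, on every sample path,

$$
|Q(t)|\le C\min\{\xi^9\sqrt t,\ \xi^{27}/\varepsilon+\zeta\}.
\tag{A.4}
$$

We first check that (A.4) implies the theorem. The maximal Azuma–Hoeffding inequality says that a martingale with increments bounded by $g$ moves a distance $x$ within $T$ steps with probability at most $2e^{-x^2/(2Tg^2)}$. Hence $\Pr(\Omega(w,u)\ge x)\le Ce^{-x^2/(C(u-w))}$.

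For $\xi$, split the range of $u$ into the blocks $(2^{-j-1}t,2^{-j}t]$. For $\zeta$ and $\varepsilon>0$, split the range of $t-w$ into the blocks $[(j-1)\varepsilon^{-2},j\varepsilon^{-2}]$. For $x\ge1$ this gives

$$
\Pr(\xi>1+x)\le\sum_{j\ge0}Ce^{-x^22^{j/8}/C},
$$

$$
\Pr(\varepsilon\zeta>x)\le\sum_{j\ge1}Ce^{-(x+\kappa(j-1))^2/(Cj)}\le\sum_{j\ge1}Ce^{-\kappa(x+\kappa(j-1))/C}.
\tag{A.5}
$$

So every moment of $\xi$ and of $\varepsilon\zeta$ is bounded uniformly in $t$, the demand and the policy. Theorem 1 follows from (A.4).

The rest of the proof is pathwise, so the dependence of the census times on the noise causes no difficulty.

### A.1 Bounds during the guard

For $\lambda\in\mathbb R$ and $\beta\ge0$, call the control *$(\lambda,\beta)$-adequate* on $[\tau,u]$ if

$$
\bar D_i(w')-\bar D_i(w)\ge(f_i+\lambda h_i)(w'-w)-\beta
$$

whenever $\tau\le w\le w'\le u$ and $i$ is full at all times $w,\dots,w'-1$. Put $K_0=(n+1)K$ and $\lambda_0=\varepsilon/(4H)$.

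**Lemma 1.** If the control is $(\lambda,\beta)$-adequate on $[\tau,u]$, then

$$
V(u)\le\max_{\tau\le w\le u}\Big\{V(\tau)\mathbf 1_{\{w=\tau\}}+H\big(K_0+\beta+\Omega(w,u)\big)-\lambda(u-w)\Big\}.
$$

**Proof.** Let $V^*\ge V(u)$ be the maximum of $W_i(w')/h_i-\lambda(u-w')$ over all $i$ and $w'\in[\tau,u]$, and fix a maximizing pair. Let $w\in[\tau,w']$ be minimal such that $i$ is full at all times $w,\dots,w'-1$. By (A.2) and adequacy,

$$
V^*\le W_i(w)/h_i-\lambda(u-w)+\beta+\Omega(w,u).
$$

If $w=\tau$, the claim follows. Otherwise $i$ is not full at time $w-1$, so $Q_i(w)\le K_0$. By (A.3), $W_i(w)\le K_0+(h_i-1)V(w)$. Since $0\le V(w)\le V^*+\lambda(u-w)$, we obtain

$$
V^*\le K_0+(1-1/H)\big(V^*+\lambda(u-w)\big)-\lambda(u-w)+\beta+\Omega(w,u).
$$

This rearranges to $V^*\le H(K_0+\beta+\Omega(w,u))-\lambda(u-w)$. ∎

**Lemma 2.** Suppose the guard runs on $[\tau,u]$ with timetables computed at $\tau$ from estimates satisfying

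$$
f-\rho h-\delta\mathbf 1\le\hat f\le f+\delta\mathbf 1,\qquad\rho\ge0,\quad\delta\ge\tau^{-1/2}.
$$

(a) If $\rho=0$, the control is $(0,C\delta u)$-adequate on $[\tau,u]$.

(b) If $\delta\le\varepsilon/8$, the control is $(\lambda_0-\rho,C/\varepsilon)$-adequate on $[\tau,u]$.

Here $C$ depends only on the network.

**Proof.** A cycle lasts at most $\Lambda+p(L+1)\le C(1+1/\eta)$ periods. It offers movement $i$ a mean service rate of at least

$$
\frac{x_i(\alpha)\Lambda}{\Lambda+p(L+1)}\ge x_i(\alpha)-\eta/2\ge\hat f_i+m-\eta/2 .
$$

If $i$ is full at times $w,\dots,w'-1$, its intersection shows either the timetable or all red in those periods. The timetable obeys the lost-time rule, so it is followed exactly from period $w+L$ on. Discarding these $L$ periods and one incomplete cycle gives

$$
\bar D_i(w')-\bar D_i(w)\ge(\hat f_i+m-\eta/2)(w'-w)-C(1+1/\eta).
$$

Also $m\ge\varepsilon-\delta$, because $\hat f\le f+\delta\mathbf 1$.

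For (a), use $m\ge-\delta$ and $\eta\le\max\{m,0\}+\delta$. The rate is then at least $f_i-5\delta/2$, and $1+1/\eta\le2\sqrt\tau\le2\delta u$.

For (b), we have $\eta=m\ge7\varepsilon/8$. The rate is at least $f_i-\rho h_i-\varepsilon/8+7\varepsilon/16\ge f_i+(\lambda_0-\rho)h_i$. ∎

### A.2 Bounds during a census

**Lemma 3.** Consider a census from $\sigma\ge1$ to $\tau\le\infty$.

(a) For finite $u\in[\sigma,\tau]$, we have $u-\sigma\le C(1+|Q(\sigma)|+\Omega(\sigma,u))$. Consequently,

$$
u\le C(\sigma+\Psi(u))\qquad\text{for all finite }u\le\tau .
\tag{A.6}
$$

(b) If $\tau<\infty$, then $|Q(\tau)|\le C(1+\tau-\sigma)$ and $\|\hat f-f\|_\infty\le C\Psi(\tau)/\tau$.

**Proof.** (a) Write $\Omega=\Omega(\sigma,u)$, and let $[w,w']\subseteq[\sigma,u]$.

Suppose an entry $e$ is green and full in periods $w,\dots,w'-1$. Since $W_e=Q_e$ and $f_e=d_e$, (A.2) gives $0\le Q_e(w)-\gamma_0(w'-w)+\Omega$.

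Suppose instead that $[w,w']$ lies in the drain step, and put $\Delta D=D(w')-D(w)$. The entry coordinates of $(I-P^{\mathsf T})\Delta D$ vanish. By (A.1), its internal coordinates are at most $|Q(w)|+\Omega$. Hence $\Delta D\le(|Q(w)|+\Omega)h$, and $\sum_i\bar D_i$ increases by at most $C(|Q(w)|+\Omega)$. A movement that is full at the start of a round stays full until its green period. So each complete round adds at least $\min_ic_i$ to $\sum_i\bar D_i$. A round lasts at most $n(L+1)$ periods.

Call one entry's turn, or the whole drain step, a *piece*. We have shown that a piece starting at $w$ spends at most

$$
C(1+|Q(w)|+\Omega)\le C(1+|Q(\sigma)|+\Omega+w-\sigma)
$$

periods before time $u$. By following the last intersection to finish in each step, we cover $[\sigma,u]$ by at most $2n+1$ consecutive pieces. Induction over these pieces proves the first claim. Then (A.6) follows from $|Q(\sigma)|\le C\sigma$; it is trivial for $u<\sigma$.

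(b) No internal movement is full at $\tau$, and entry $e$ was not full at $u_e\ge\sigma$. This gives the bound on $|Q(\tau)|$.

By (A.1), if entry $e$ is not full at a time $u\le\tau$, then $|D_e(u)-d_eu|\le C\Psi(\tau)$. In particular, $|\hat d_e-d_e|\le C\Psi(\tau)/\sigma$.

The align step starts with $D_e\le\hat d_eu^*$, so it ends with $D_e\le\hat d_eu^*+K$. It ends either with $D_e\ge\hat d_eu^*$, or with $e$ not full at some time $u\ge u^*$, in which case $D_e\ge d_eu^*-C\Psi(\tau)$. In both cases,

$$
|D_e(\tau)/u^*-d_e|\le C\Psi(\tau)/\sigma .
$$

For internal $j$, (A.1) and $Q_j(\tau)<K$ give $|((I-P^{\mathsf T})D(\tau))_j|\le C\Psi(\tau)$. Therefore

$$
\|(I-P^{\mathsf T})D(\tau)/u^*-d\|_\infty\le C\Psi(\tau)/\sigma .
$$

Multiply by $\Gamma$. Since $f_i\le c_i$, the minimum in (2) does not increase the error, so $\|\hat f-f\|_\infty\le C\Psi(\tau)/\sigma$.

By (A.6), either $\tau\le C\sigma$ or $\tau\le C\Psi(\tau)$. In the first case we are done. In the second, $\|\hat f-f\|_\infty\le K\le C\Psi(\tau)/\tau$. ∎

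### A.3 The bound of order $\sqrt t$

For each $k$ with $\tau_k\le t$, put $y_k=t/\tau_k$ and $z_k=1+\ell_k/\sqrt{\tau_k}$. Let $\delta_k$ be the larger of $\tau_k^{-1/2}$ and the error $\|\hat f-f\|_\infty$ of census $k$. Lemma 3(b) and the schedule give

$$
\delta_k\le C\xi y_k^{1/16}\tau_k^{-1/2},\qquad
\ell_k\le\delta_k\sigma_{k+1},\qquad
\sigma_{k+1}\le3z_k\tau_k .
\tag{A.7}
$$

Start from Lemma 3(b) at $\tau_k$, apply Lemmas 1 and 2(a) up to $\sigma_{k+1}$, and apply Lemma 3(a) afterwards. For $\tau_k\le u\le\min\{t,\tau_{k+1}\}$ this yields

$$
|Q(u)|+(u-\sigma_{k+1})^+\le C\big(\ell_k+\delta_k\min\{u,\sigma_{k+1}\}+\Psi(u)\big).
\tag{A.8}
$$

**Lemma 4.** There is a constant $C_1$ such that $z_k\le Ry_k^{1/4}$ whenever $\tau_k\le t$, where $R=(C_1\xi)^4$.

**Proof.** We use induction on $k$. By (A.6), either $\tau_k\le C\Psi(\tau_k)$ or $\tau_k\le C\sigma_k$. The first alternative holds for $k=1$, since $\sigma_1=1$. Whenever it holds,

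$$
z_k\le1+\sqrt{\tau_k}\le1+C\Psi(\tau_k)/\sqrt{\tau_k}\le C\xi y_k^{1/16},
$$

which suffices for large $C_1$.

Now let $k\ge2$ and $\tau_k\le C\sigma_k$. By (A.7), $y_{k-1}\le Cz_{k-1}y_k$. The induction hypothesis then gives $z_{k-1}^{3/4}\le CRy_k^{1/4}$. Apply (A.8) with index $k-1$ at $u=\tau_k$, divide by $\sqrt{\tau_k}\ge\sqrt{\sigma_k}$, and use (A.7):

$$
\begin{aligned}
z_k&\le C\delta_{k-1}\sqrt{\sigma_k}+C\xi y_k^{1/16}
\le C\xi y_{k-1}^{1/16}z_{k-1}^{1/2}\\
&\le C\xi y_k^{1/16}z_{k-1}^{9/16}
\le C\xi R^{3/4}y_k^{1/4}.
\end{aligned}
$$

The last $C$ depends on neither $k$ nor $C_1$, so taking $C_1\ge C$ closes the induction. ∎

**Lemma 5.** Let $k$ be the number of censuses completed by time $t$. There is a constant $C_2$ such that, if $t>C_2\xi^{14}$, then $k\ge2$ and, for $j\in\{k-1,k\}$,

$$
\tau_j\ge\frac{t}{C\xi^{14}},\qquad\ell_j\le C\xi^4\sqrt t,\qquad\delta_j\le\frac{C\xi^9}{\sqrt t}.
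$$

**Proof.** We have $\Psi(u)\le\xi\sqrt t$ for all $u\le t$. Apply (A.6) to census $k+1$ at $u=t$. For large $C_2$ the term $C\xi\sqrt t$ is at most $t/2$, so $t\le C\sigma_{k+1}$. Hence $k\ge1$, and (A.7) and Lemma 4 give $y_k\le Cz_k\le C\xi^4y_k^{1/4}$. Thus $y_k\le C\xi^6$.

It follows that $\tau_k\ge\sqrt{C_2}\,\xi\sqrt t/C$. Apply (A.6) to census $k$ at $u=\tau_k$. For large $C_2$ we again get $\tau_k\le C\sigma_k$. Hence $k\ge2$ and

$$
y_{k-1}\le Cz_{k-1}y_k\le C\xi^{10}y_{k-1}^{1/4},
$$

so $y_{k-1}\le C\xi^{14}$. Finally, $\ell_j\le z_j\sqrt{\tau_j}\le R\sqrt t$, and (A.7) gives $\delta_j\le C\xi y_j^{9/16}/\sqrt t\le C\xi^9/\sqrt t$. ∎

If $t\le C_2\xi^{14}$, then $|Q(t)|\le Ct\le C\xi^7\sqrt t$. Otherwise we combine Lemma 5 with (A.8) at $u=t$. In both cases,

$$
|Q(t)|\le C\xi^9\sqrt t .
\tag{A.9}
$$

### A.4 The bound of order $1/\varepsilon$

Let $\varepsilon>0$ and let $C_3$ be a large constant. If $\varepsilon\sqrt t\le C_3\xi^{18}$, then (A.9) gives $|Q(t)|\le C\xi^{27}/\varepsilon$.

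Suppose therefore that $\varepsilon\sqrt t>C_3\xi^{18}$. For large $C_3$, Lemma 5 applies and gives $\delta_{k-1},\delta_k\le\varepsilon/8$. Together with Lemma 3(b), it also gives

$$
V(\tau_{k-1})\le C\xi^4\sqrt t\le\lambda_0\tau_{k-1}/2\le\lambda_0(\sigma_k-\tau_{k-1})/2 .
\tag{A.10}
$$

For $u\le t$ put $Y(u)=\zeta+1/\varepsilon+\kappa\varepsilon(t-u)$. Then $1+\Omega(u,t)\le CY(u)$. Since $\kappa\le1/(8H^2)$, we also have $H\Omega(w,u)\le HY(u)+\lambda_0(u-w)/2$. Lemmas 1 and 2(b), with $\rho=0$, therefore show that

$$
V(u)\le\big(V(\tau_j)-\lambda_0(u-\tau_j)/2\big)^++CY(u)
\tag{A.11}
$$

for $j\in\{k-1,k\}$ and $\tau_j\le u\le\min\{t,\sigma_{j+1}\}$.

By (A.10) and (A.11), the bound $|Q(u)|\le CY(u)$ holds at $u=\sigma_k$. We carry it forward to time $t$.

*Through a census.* Suppose it holds at the start $\sigma$ of a census, and let $u\le t$ lie in that census. Lemma 3(a) gives

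$$
u-\sigma\le CY(\sigma)=CY(u)+C\kappa\varepsilon(u-\sigma).
$$

If $C\kappa K\le1/2$, then $u-\sigma\le CY(u)$. Hence $|Q(u)|\le CY(\sigma)+nK(u-\sigma)\le CY(u)$.

*Through the guard.* Suppose it holds at $\tau_k$. Then $V(\tau_k)\le CY(u)+C\kappa\varepsilon(u-\tau_k)$. If $C\kappa\le1/(8H)$, then (A.11) gives $|Q(u)|\le CY(u)$ for $\tau_k\le u\le\min\{t,\sigma_{k+1}\}$.

At most three such steps lead from $\sigma_k$ to $t$: census $k$, the following guard, and census $k+1$. Their constants do not depend on $\kappa$, so we can fix $\kappa$ small enough for all three. We conclude that $|Q(t)|\le CY(t)=C(\zeta+1/\varepsilon)$. This proves (A.4) and Theorem 1. ∎

## B. Proof of Theorem 2

Apply the minimax theorem at an intersection that attains $\varepsilon$. It yields a probability vector $\pi$ on the movements of that intersection such that

$$
\sum_{i\in s}\pi_ic_i\le\pi\cdot f+\varepsilon\qquad\text{for each of its phases }s.
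$$

So $\pi\cdot\bar D$ increases by at most $\pi\cdot f+\varepsilon$ per period under any controller. For $1\le T\le t$, put $Z=\pi\cdot(X(t)-X(t-T))$. By (A.2) and $W\ge0$,

$$
H|Q(t)|\ge\pi\cdot W(t)\ge\max\{Z,0\}-\varepsilon T .
\tag{B.1}
$$

Let $c_{\min}=\min_ic_i$. Some $\pi_i$ is at least $1/n$, so $\pi\cdot f\ge c_{\min}/(2n)$ provided $\varepsilon_0\le c_{\min}/(2n)$.

Put $g=\Gamma^{\mathsf T}\pi$, so that $g\cdot d=\pi\cdot f$. Each increment of $\pi\cdot X$ is $\sum_eg_e(a_e-d_e)$ plus a service and routing term that is conditionally independent of it. By Cauchy–Schwarz, its conditional variance is at least

$$
\nu\sum_eg_e^2d_e\ge\frac{\nu(\pi\cdot f)^2}{nK}.
$$

Thus $EZ^2\ge T/C$, where $C$ now depends only on the network and $\nu$. The Azuma–Hoeffding inequality gives $EZ^4\le CT^2$. Since $EZ=0$, Hölder's inequality yields

$$
E\max\{Z,0\}=\tfrac12E|Z|\ge\frac{(EZ^2)^{3/2}}{2(EZ^4)^{1/2}}\ge b_1\sqrt T
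$$

for a constant $b_1>0$.

Require also $\varepsilon_0\le b_1/2$, and take $T=\min\{t,\lfloor(b_1/(2\varepsilon))^2\rfloor\}\ge1$. Then (B.1) gives $E|Q(t)|\ge b_1\sqrt T/(2H)$, which proves the theorem. ∎

## C. Proof of Theorem 3

Here $C$ depends only on the network, and $\kappa=1/(8H^2)$. Put $\rho_j=V(\tau_j)/\tau_j$ and $J=\lceil6nK/\lambda_0\rceil+2$. Let $\tau_k\le t<\tau_{k+1}$, with $t$ large in terms of the network, $\varepsilon$ and $|Q(0)|$.

The event $\Omega(0,t)>t^{2/3}$ has probability at most $Ce^{-t^{1/3}/C}$. Since $|Q(t)|\le|Q(0)|+nKt$, it contributes $o(1)$ to every moment. We work on its complement.

For $k-J\le j\le k$ we have $\tau_j\ge2^{-J-1}t$ and $\rho_j\le2nK$. By (A.2), the estimate $D(\tau_j)/\tau_j$ satisfies the hypothesis of Lemma 2 with $\rho=\rho_j$ and

$$
\delta=\frac{\|W(0)\|_\infty+Ht^{2/3}}{\tau_j}+\tau_j^{-1/2}\le\varepsilon/8 .
$$

The control is therefore $(\lambda_0-\rho_j,C/\varepsilon)$-adequate on $[\tau_j,\tau_{j+1}]$. For $k-J\le j<k$, Lemma 1 gives

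$$
V(\tau_{j+1})\le(2\rho_j-\lambda_0)^+\tau_j+C(1/\varepsilon+t^{2/3}),
$$

and hence, for large $t$,

$$
\rho_{j+1}\le(\rho_j-\lambda_0/2)^++\lambda_0/8 .
$$

So $\rho_j$ falls by at least $3\lambda_0/8$ per step until it is at most $\lambda_0/2$. From the next step on it is at most $\lambda_0/8$. The choice of $J$ gives $\rho_{k-1},\rho_k\le\lambda_0/8$.

Joining the last two intervals, the control is $(7\lambda_0/8,C/\varepsilon)$-adequate on $[\tau_{k-1},t]$. Moreover,

$$
V(\tau_{k-1})\le\lambda_0(t-\tau_{k-1})/8,\qquad H\Omega(w,t)\le H\zeta+\lambda_0(t-w)/2 .
$$

Lemma 1 now gives $V(t)\le C(1/\varepsilon+\zeta)$. The constants in (A.5) depend only on the network, so the moment bound follows. Each $E|Q(t)|$ is finite, so $\sup_tE|Q(t)|<\infty$ and the network is stable in the mean. ∎

## D. Proof of Proposition 1

Number the four intersections $v\in\mathbb Z_4$ counterclockwise around the central block, with traffic driving on the right. Three movements carry traffic at $v$:

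- the entry through movement $e_v$, which feeds the road from $v$ to $v+1$;
- the left turn $l_v$ from the road arriving from $v-1$, which also feeds the road to $v+1$;
- the through movement $o_v$ from that same arriving road, which leaves the grid.

Vehicles follow the route $e_v\to l_{v+1}\to o_{v+2}$. Arrivals at each $e_v$ are Bernoulli with mean $d_0$. Every $B_i(t)$ is uniform on $\{0,1,2\}$, so $c_i=1$. Right turns carry no traffic and are omitted.

Each of the eight standard phases pairs opposing through movements, opposing left turns, or the through and left movements of one approach. Restricted to the three used movements, the phases are $\{e_v\}$, $\{l_v\}$, $\{o_v\}$, $\{l_v,o_v\}$ and $\emptyset$.

All three flows equal $d_0<1/2$. Give $\{e_v\}$ and $\{l_v,o_v\}$ shares slightly above $d_0$, and divide the remaining time among the other phases. This shows that the demand is feasible.

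The unused through and left movements are empty and feed empty roads, so their pressure is zero. Suppose that at every $v$ we have $Q_{e_v}\ge K$, $Q_{l_v}=j\le K-1$ and $Q_{o_v}=0$. The pressures of $e_v,l_v,o_v$ are then $K-j,0,0$. So every maximizing phase serves $e_v$.

Consider the following event, which has some probability $p_0>0$. Every active entry receives a vehicle in each of the first $2K$ periods. All $B_i$ equal $0$ in the first $K$ periods, $1$ in the next $K-1$ periods, and $2$ in the last.

On this event the entry queues first reach $K$. The left-turn queues then rise together to $K-1$ and finally jump to $K+1$, while the $o_v$ stay empty.

From then on $e_v$ and $l_v$ have pressure at most $K-(K+1)=-1$, and $o_v$ has pressure zero. Every phase containing $e_v$ or $l_v$ has negative pressure, and the other phases have pressure zero. No vehicle is ever discharged again, so

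$$
E|Q(t)|\ge4p_0d_0(t-2K)\qquad(t\ge2K).\qquad∎
$$

Along this path all pressures stay bounded while $|Q|$ grows. This is where the proof of Lemma 2 in Liao et al. (2025) fails: it requires the sum of the absolute pressures to be at least a positive multiple of $|Q|$.
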